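# Entrywise Weights in Learned Matrix Estimation: A Dichotomy for Shallow Approximation of the Proximal Operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned solvers for covariance and precision matrix estimation use entrywise step sizes and replace the resulting weighted proximal operator with a neural network. Tian et al. showed that one hidden layer of $d$ ReLU neurons approximates this operator on $p\times p$ matrices with error $O(d^{-1/p^2}\log d)$. We determine how far this exponent can be improved, for every symmetric matrix of positive weights. Fix $p\ge3$ and a ball of inputs whose interior contains an explicit point at which the eigenvalue constraint becomes active. For an explicit exceptional family of weights, which includes scalar step sizes, the best uniform error has an exponent of order $1/p$. For all other weights it lies between $c\,d^{-1/(\lceil p^2/2\rceil-2)}$ and $C\,d^{-2/(p^2+p)}\log d$, where the constants depend on the operator and the ball but not on $d$. The exponent is therefore $(2+O(1/p))/p^2$. The lower bound allows arbitrary continuous activations and unbounded parameters. For $p\ge5$ it persists, with denominator $\lceil p^2/2\rceil-2p$, even when each neuron performs a full $p\times p$ eigendecomposition.

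## 1 Introduction

Sparse estimation of covariance and precision matrices is a basic task of multivariate statistics. Two standard tools are the positive definite $\ell_1$-penalized estimator [1] and the graphical Lasso [2]. Splitting methods compute both by alternating soft-thresholding with a proximal step that needs an eigendecomposition. The second step dominates the cost.

Learning-based optimization seeks to reduce such costs by training parts of the iteration [3]. Tian, Yang, Lian, Zhang and Peng [4] apply it to linearized ADMM for these two problems. They allow a separate step size for each matrix entry, so the exact update becomes a proximal operator in an entrywise-weighted norm. Their Theorem 4.9 approximates this operator by one hidden layer of $d$ ReLU neurons with error $O(d^{-1/p^2}\log d)$. The proof uses only Lipschitz continuity, through Bach's general bound [5]. Since the operators are semialgebraic and highly structured, one might expect a much better rate.

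In numerical linear algebra, entrywise weights are known to be awkward. Projection onto the semidefinite cone has a spectral formula under congruence weights, whereas entrywise weights are handled iteratively [6, 7]. This distinction does not by itself limit approximation. Network constructions for matrix inversion and the matrix exponential [8, 9] provide upper bounds.

The available lower bounds concern other targets. Maiorov [10] and Geuchen et al. [11] obtain sharp rates for ridge approximation of whole Sobolev classes, which need not apply to a given function. For individual radial functions there are $L^2$ bounds that exploit rotational symmetry [12, 13]. Depth separations use targets built for the purpose [14, 15]. Curved singularities are also a recognized weakness of ridgelet expansions [16]. To our knowledge, no lower bound was known for the weighted operators of [4].

In this paper we classify all weights, for fixed $p\ge3$ and on balls large enough to contain the point $M_*$ of Section 2. Outside an explicit exceptional family, the width needed for uniform accuracy $\delta$ satisfies

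$$
\delta^{-(\lceil p^2/2\rceil-2)}\ \lesssim\ \text{width}\ \lesssim\ \delta^{-(p^2+p)/2-o(1)}\qquad(\delta\to0).
$$

Thus the exponent in [4] can be doubled, simply because the inputs are symmetric, and any further gain is at most a factor $1+O(1/p)$. Inside the exceptional family, width $O(\delta^{-5p/2})$ suffices. Changing one entry of a scalar step size, together with its transpose, moves the operator out of that family.

The proof has a geometric part and an analytic part. First, we show that every non-exceptional weight produces a surface of nondifferentiability that is curved in about $p^2/2$ directions. Second, we prove a lower bound for any function with such a curved kink, with no symmetry assumption. It covers neurons that apply an arbitrary continuous function to the eigenvalues of a matrix.

Sections 2 and 3 describe the covariance and precision operators. Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

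## 2 The proximal operator for covariance matrix estimation

Let $\mathbb S^p$ be the space of real symmetric $p\times p$ matrices. We write $\circ$ for the entrywise product. Quotients of matrices, and sums such as $1+w$, are also entrywise. For $Z\in\mathbb S^p$, let $Z=Z_+-Z_-$ with $Z_\pm\succeq0$ and $Z_+Z_-=0$.

Fix a sample covariance matrix $S$, an eigenvalue floor $\epsilon>0$, and $w\in\mathbb S^p$ with positive entries. In [4], $w$ is the matrix of step sizes. Both operators studied there have the form

$$
\mathcal P(M)=\arg\min_{X\succeq\epsilon I}\Big\{\varphi(X)+\frac12\sum_{i,j}\frac{(X_{ij}-M_{ij})^2}{w_{ij}}\Big\}.
$$

This map is nonexpansive in the weighted norm, hence Lipschitz. It depends only on the symmetric part of $M$, so we take $M\in\mathbb S^p$.

The optimality conditions are

$$
M=X+w\circ(\nabla\varphi(X)-Y),\qquad X\succeq\epsilon I,\quad Y\succeq0,\quad (X-\epsilon I)Y=0 .
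$$

As in Robinson's normal map [17], we encode them by $Z=X-\epsilon I-Y$ and set

$$
\Psi(Z)=\epsilon I+Z_++w\circ\big(\nabla\varphi(\epsilon I+Z_+)-Z_-\big),\qquad M_*=\Psi(0).
$$

Then $\mathcal P(\Psi(Z))=\epsilon I+Z_+$. In both problems $\nabla\varphi$ is Lipschitz on $\{X\succeq\epsilon I\}$, so $X$ and $Y$ are Lipschitz functions of $M$. Hence $\Psi$ is a homeomorphism of $\mathbb S^p$ with Lipschitz inverse. Taking $\varphi=0$ and $\epsilon=0$ gives the same conclusion for the model map

$$
\Psi_\omega(Z)=Z_+-\omega\circ Z_-,
$$

for any symmetric $\omega$ with positive entries.

For covariance estimation, $\varphi(X)=\frac12\|X-S\|_F^2$. Here $M_*=\epsilon I+w\circ(\epsilon I-S)$ and

$$
\Psi(Z)=M_*+(1+w)\circ\Psi_\omega(Z),\qquad \omega=\frac{w}{1+w}. \tag{1}
$$

For a positive vector $a$ and $D=\operatorname{diag}(\sqrt{a_i})$, we have

$$
D^{-1}(P-\omega\circ Q)D^{-1}=P'-\frac{\omega}{aa^\top}\circ Q',\qquad P'=D^{-1}PD^{-1},\quad Q'=DQD. \tag{2}
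$$

This substitution preserves ranks, semidefiniteness and the relation $PQ=0$. In particular, if $\omega=aa^\top$, then

$$
\mathcal P(M)=\epsilon I+D\Big(D^{-1}\,\frac{M-M_*}{1+w}\,D^{-1}\Big)_+D. \tag{3}
$$

We call $w$ **exceptional for the covariance problem** if $w/(1+w)$ has rank one.

## 3 The proximal operator for precision matrix estimation

For precision estimation, $\varphi(X)=\operatorname{Tr}(SX)-\log\det X$. Now $M_*=\epsilon I+w\circ(S-\epsilon^{-1}I)$ and

$$
\Psi(Z)=\epsilon I+w\circ S+\Psi_w(Z)-w\circ(\epsilon I+Z_+)^{-1}. \tag{4}
$$

If every entry of $w$ equals $w_0$, the operator has the familiar spectral form

$$
\mathcal P(M)=f(M-w_0S),\qquad f(x)=\max\Big\{\tfrac12\big(x+\sqrt{x^2+4w_0}\big),\ \epsilon\Big\}. \tag{5}
$$

We call $w$ **exceptional for the precision problem** if all its entries are equal. Other rank-one weights are not exceptional here, because the congruence (2) makes the floor non-scalar.

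## 4 Theoretical Properties

We first describe where $\mathcal P$ fails to be smooth. We then relate the curvature of such a set to network width, and finally derive the approximation rates. Throughout, $p\ge3$ and $\mathcal P$ is either of the two operators. Positive constants $c,C$ may depend on all fixed data, including $p$ and $w$. They never depend on the network or its width.

### 4.1 Geometry of the weighted operators

For $1\le r\le p-2$, put $s=p-1-r$. Let $\mathcal Z_r$ consist of the matrices with $r$ positive eigenvalues, $s$ negative eigenvalues and one zero eigenvalue. Define

$$
\Gamma_r=\Psi(\mathcal Z_r),\qquad m_r=2rs+p-1 .
$$

Across $\Gamma_r$, the number of eigenvalues of $\mathcal P(M)$ above the floor changes from $r$ to $r+1$. The point $M_*$ lies in the closure of every $\Gamma_r$.

A continuous real function has a *kink* along a smooth hypersurface $\Gamma$ at $x_0\in\Gamma$ if, near $x_0$, it agrees on the two sides of $\Gamma$ with two smooth functions whose gradients at $x_0$ differ. The *curvature rank* of $\Gamma$ at a point is the rank of its second fundamental form. If $\Gamma$ is a graph in some affine coordinates, this is the rank of the Hessian of the graph function.

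**Proposition 4.1** (Kinks). *The set $\Gamma_r$ is a connected analytic hypersurface, and $\Psi$ restricted to $\mathcal Z_r$ is an analytic immersion. For each $M_0\in\Gamma_r$ there is a unit vector $v_0$ such that $v_0^\top\mathcal P(\cdot)v_0$ has a kink along $\Gamma_r$ at $M_0$.*

**Theorem 4.1** (Curvature created by the weights). *On a dense open subset of $\Gamma_r$, the curvature rank is at least $p-1$. If $w$ is not exceptional, it is at least $m_r$ on such a subset.*

The second assertion holds for every non-exceptional weight, with no genericity assumption. For $r=\lfloor(p-1)/2\rfloor$ we have $m_r=\lceil p^2/2\rceil-1$, while $\mathbb S^p$ has dimension $(p^2+p)/2$.

### 4.2 Approximation of functions with a curved kink

A *network of order $\ell$ and width $d$* is a map

$$
\mathcal N(x)=\mathcal A_0(x)+\sum_{j=1}^d\mathcal B_j\big(\sigma_j(\mathcal A_j(x))\big).
$$

Here $\mathcal A_0$ is affine, $\mathcal A_1,\dots,\mathcal A_d$ are affine maps into $\mathbb S^\ell$, and the $\mathcal B_j$ are linear. Each $\sigma_j:\mathbb R\to\mathbb R$ is an arbitrary continuous function, applied to eigenvalues. No parameter is bounded.

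Order one includes every ordinary one-hidden-layer network with a continuous activation. Higher orders include eigenvalue rectification units [18]. Formulas (3) and (5) are networks of order $p$ and width one.

**Theorem 4.2** (Curved kinks force width). *Let $g$ have a kink along $\Gamma$ at $x_0$, and let the curvature rank at $x_0$ be at least $m$. Let $2\ell\le m$ and $2\le\nu\le\infty$, and let $\Omega$ be a bounded neighborhood of $x_0$. Then every real-valued network of order $\ell$ and width $d\ge1$ satisfies*

$$
\|g-\mathcal N\|_{L^\nu(\Omega)}\ \ge\ c\,d^{-(1+1/\nu)/(m+1-2\ell)} .
$$

The proof starts from a test function concentrated near $\Gamma$ and corrects it so that it annihilates the network exactly. Exact annihilation is why no parameter bound is needed.

Several ingredients have precedents. The Gegenbauer decomposition of ridge functions is due to Logan and Shepp [19] and Petrushev [20]. Our correction resembles the sums of squares used in cubature lower bounds [21]. Counting dimensions of spaces closed under differentiation follows the partial derivative method [22], and Hessian rank is a known obstruction to exact determinantal representations [23].

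### 4.3 Approximation rates for the proximal operators

Matrix-valued errors are measured pointwise in the Frobenius norm.

**Theorem 4.3** (Lower bound for non-exceptional weights). *Suppose that $w$ is not exceptional. Let $\Omega\subset\mathbb S^p$ be a bounded open set that meets $\Gamma_r$, and let $2\ell\le m_r$ and $2\le\nu\le\infty$. Then every network of order $\ell$ and width $d\ge1$ satisfies*

$$
\|\mathcal P-\mathcal N\|_{L^\nu(\Omega)}\ \ge\ c\,d^{-(1+1/\nu)/(m_r+1-2\ell)} .
$$

*If $M_*\in\Omega$, one may take $m_r+1=\lceil p^2/2\rceil$.*

Suppose that $M_*\in\Omega$. With $\ell=1$ and $\nu=2$, the theorem shows that even the root-mean-square error has exponent at most $(3+o(1))/p^2$. With $\ell=p\ge5$, it shows that uniform accuracy $\delta$ requires at least $c\,\delta^{-(\lceil p^2/2\rceil-2p)}$ parallel eigendecompositions. In particular, for $p\ge5$, the operator $\mathcal P$ is a finite network of order $p$ if and only if $w$ is exceptional.

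Now let $\mathcal E_d$ be the infimum of the uniform error on $\{M\in\mathbb S^p:\|M\|_2\le R\}$ over one-hidden-layer ReLU networks with $d$ neurons. This is the quantity bounded in [4, Theorem 4.9].

**Theorem 4.4** (Dichotomy). *Let $R>\|M_*\|_2$ and $d\ge2$.*

*(i) If $w$ is exceptional, then*

$$c\,d^{-1/(p-2)}\le\mathcal E_d\le C\,d^{-2/(5p)}.$$

*(ii) If $w$ is not exceptional, then*

$$c\,d^{-1/(\lceil p^2/2\rceil-2)}\le\mathcal E_d\le C\,d^{-2/(p^2+p)}\log d.$$

The two ranges of exponents are disjoint for $p\ge6$. The condition on $R$ ensures that the eigenvalue constraint changes status inside the ball. For the precision operator with small $\epsilon$, it requires $R$ of order $\max_iw_{ii}/\epsilon$. We make no claim about regions where the constraint is inactive, on which $\mathcal P$ is analytic.

The obstruction concerns a single layer. Let $\mathcal P_0$ be the operator with constant weight $w_{\min}$. The standard proximal gradient map $X\mapsto\mathcal P_0\big(X-w_{\min}(X-M)/w\big)$ contracts by the factor $1-w_{\min}/w_{\max}$ and fixes $\mathcal P(M)$. So $O(\log(1/\delta))$ sequential eigendecompositions always suffice.

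## 5 Conclusion

We classified the entrywise weights for which the proximal operators of [4] admit a shallow approximation exponent of order $1/p$ on balls containing $M_*$ in their interior. For every other weight the exponent is $(2+O(1/p))/p^2$. Neither learned activations nor $p\times p$ spectral neurons improve its leading term.

These rates hold for fixed $p$ and $w$. They concern one proximal block and do not bound the error of a whole unrolled solver. Two questions remain open: the exact width exponent between $\lceil p^2/2\rceil-2$ and $(p^2+p)/2$, and the dependence of the constants on $p$ and $w$.

## Appendix A. Proofs for Results

### A.1 Proof of Proposition 4.1

The set $\mathcal Z_r$ is one orbit under congruence by matrices of positive determinant, so it is connected. Near $Z_0\in\mathcal Z_r$, separate the three parts of the spectrum:

$$Z=P(Z)-Q(Z)+\mu(Z)\,vv^\top .$$

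Here $P,Q\succeq0$ have ranks $r,s$, and $\mu$ is the simple eigenvalue near zero, with unit eigenvector $v$. All of these are analytic in $Z$. With $v_0=v(Z_0)$, the differential of $\mu$ at $Z_0$ is $H\mapsto v_0^\top Hv_0$, which is nonzero. Locally $\mathcal Z_r=\{\mu=0\}$.

The pair $(Z_+,Z_-)$ equals $(P+\mu vv^\top,Q)$ when $\mu\ge0$ and $(P,Q-\mu vv^\top)$ when $\mu\le0$. So $\Psi$ agrees on these two sides with analytic maps $\Psi^+$ and $\Psi^-$.

Since $\Psi^{-1}$ is Lipschitz, $\|D\Psi^\pm(Z_0)H\|\ge c\|H\|$ whenever $\pm v_0^\top Hv_0>0$. By continuity and a change of sign, this holds for all $H$. Both $\Psi^\pm$ are therefore local diffeomorphisms. As $\Psi$ is a homeomorphism, $\Gamma_r$ is an analytic hypersurface whose two sides are the images of $\{\pm\mu>0\}$.

Finally,

$$v_0^\top\mathcal P(\Psi(Z))v_0=\epsilon+v_0^\top P(Z)v_0+\max\{\mu,0\}(v_0^\top v)^2 .$$

The term $v_0^\top Pv_0$ is nonnegative and vanishes at $Z_0$, so its gradient there is zero. Thus one of the two one-sided gradients vanishes and the other does not. Composition with $(\Psi^\pm)^{-1}$ preserves both facts. ∎

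The same proof applies to $\Psi_\omega$. Its Lipschitz inverse also makes $\Psi_\omega$ an analytic local diffeomorphism near every nonsingular matrix, in any dimension.

### A.2 Proof of Theorem 4.1

We use the coordinates

$$
M=\begin{pmatrix}t&b^\top\\ b&N\end{pmatrix},\qquad N=\begin{pmatrix}N_1&H\\H^\top&N_2\end{pmatrix},\qquad H\in\mathbb R^{r\times s}.
$$

Two lemmas reduce the curvature computation to a Sylvester-type equation.

**Lemma A.1.** *(i) Suppose that a hypersurface contains an analytic graph*

$$t=\phi(b,N)=t_0+b^\top K(N)^{-1}b+O(|b|^3)$$

*near $(0,N_0)$, with $K(N)$ symmetric and invertible. Then, for every $\xi\in\mathbb R^{p-1}$, it has a point of curvature rank at least $p-1+\operatorname{rank}\nabla^2(\xi^\top K\xi)(N_0)$.*

*(ii) Suppose that an analytic function of $N$ equals an affine function plus $\langle A(N_1,N_2),H\rangle+O(\|H\|^2)$. At any point with $H=0$ where $A$ is a submersion, its Hessian has rank $2rs$.*

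*Proof.* (i) As $\theta\to0$, the function $\theta^{-2}(\phi(\theta b,N)-t_0)$ converges locally in $C^2$ to $b^\top K(N)^{-1}b$. Rescaling preserves Hessian rank, and rank is lower semicontinuous. So it suffices to treat the limit.

At $b=K(N_0)\xi$ and $N=N_0$, its second derivative in the direction $(\dot b,\dot N)$ is

$$2(\dot b-\dot K\xi)^\top K^{-1}(\dot b-\dot K\xi)-\xi^\top\ddot K\xi .$$

In the independent variables $\dot b-\dot K\xi$ and $\dot N$, this is a direct sum of two forms with the stated ranks.

(ii) The Hessian is $\begin{pmatrix}0&(DA)^\top\\DA&*\end{pmatrix}$. Since $DA$ is onto, its kernel is $\ker DA\times\{0\}$, which has codimension $2rs$. ∎

**Lemma A.2.** *Let $r,s\ge1$, let $\omega\in\mathbb R^{r\times s}$ have positive entries, and let $E=e_1e_1^\top\in\mathbb R^{r\times s}$. For positive definite $X\in\mathbb S^r$ and $Y\in\mathbb S^s$, define $A$ by either of the equations*

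$$
\text{(a)}\quad XA+(\omega\circ A)Y=EY,\qquad\qquad\text{(b)}\quad XA+AY=E .
$$

*In each case, the map $(X,Y)\mapsto A$ is a submersion at some point.*

*Proof.* The operators $A\mapsto XAY^{-1}+\omega\circ A$ and $A\mapsto XA+AY$ are positive definite, so $A$ is well defined and analytic. For $r=s=1$, it equals $Y/(X+\omega Y)$ or $1/(X+Y)$, and the claim holds.

Transposition exchanges $r$ and $s$. It replaces $(X,Y)$ by $(Y^{-1},X^{-1})$ in (a) and by $(Y,X)$ in (b). It therefore suffices to pass from $(r,s)$ to $(r+1,s)$ when $s\le r+1$.

Write

$$
X=\begin{pmatrix}X_0&\theta z\\\theta z^\top&x\end{pmatrix},\qquad A=\begin{pmatrix}A_0\\\theta a^\top\end{pmatrix},\qquad X_0\succ0,\quad x>0 .
$$

In (a), let $\omega_0$ be the first $r$ rows of $\omega$, and let $D$ be the diagonal matrix formed from its last row. In (b), let $D=I$. The first $r$ rows of the equation form the smaller equation for $A_0$, with $\theta^2za^\top$ added on the left. The last row, divided by $\theta$, gives

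$$a^\top=-z^\top A_0V^{-1},\qquad V=xI+DY .$$

The matrix $V$ is invertible because $DY$ has positive eigenvalues.

Hence $(A_0,a)$ extends analytically to $\theta=0$, where $A_0$ depends only on $(X_0,Y)$. It suffices to find a point at $\theta=0$ where both $(X_0,Y)\mapsto A_0$ and $(z,x)\mapsto a$ are submersions. The full Jacobian is then block triangular and onto. It remains onto for small $\theta\ne0$, and $X\succ0$ for such $\theta$.

By induction, the first map is a submersion on a nonempty open set, whose image is open. We may thus choose $A_0$ outside any given proper algebraic subset. If $s\le r$, choose $A_0$ of rank $s$. Then $z\mapsto a$ is onto.

Suppose that $s=r+1$. Choose $A_0$ of rank $r$, so that its kernel is spanned by the vector $k=k(A_0)$ of signed maximal minors. Require also that

$$(E-\omega_0\circ A_0)D^{-1}k\ne0\ \text{ in (a)},\qquad Ek\ne0\ \text{ in (b)}. \tag{6}$$

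These expressions are nonzero polynomials in $A_0$, since their homogeneous part of degree $r$ is a nonzero multiple of $k_1e_1$.

If $k$ were an eigenvector of $V$, then $Yk$ would be a nonzero multiple of $D^{-1}k$. Applying the smaller equation to $k$ would then contradict (6). Therefore $z:=A_0V^{-1}k$ is nonzero. The $z$-derivatives of $a$ span the hyperplane $(Vk)^\perp$, while

$$(\partial_xa)^\top Vk=z^\top A_0V^{-1}k=|z|^2\ne0 .$$

So $(z,x)\mapsto a$ is a submersion. ∎

*Proof of Theorem 4.1.* On a connected analytic hypersurface, a lower bound on the curvature rank that holds at one point holds on a dense open set. Indeed, its failure is locally the vanishing of analytic minors. So one point suffices in each case.

If $w$ is exceptional, then $\Gamma_r$ is an affine image of $\mathcal Z_r$. For covariance this follows from (1) and (2). For precision, $\Psi-M_*$ applies to the eigenvalues an increasing bijection of $\mathbb R$ that fixes zero. The set $\mathcal Z_r$ contains the graph $t=b^\top N^{-1}b$, so Lemma A.1(i) gives rank at least $p-1$.

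**Step 1: the model surface $\Psi_\omega(\mathcal Z_r)$, for $\omega$ not of rank one.** There are distinct indices $i,j,k$ with $\omega_{ii}\omega_{jk}\ne\omega_{ij}\omega_{ik}$. Otherwise, multiplying the identities for $(i,j,k)$ and $(j,i,k)$ would give $\omega_{ij}^2=\omega_{ii}\omega_{jj}$ for all $i\ne j$, and $\omega$ would have rank one.

Permute the indices so that $i=1$ and so that $j$ and $k$ come first in the blocks $N_1$ and $N_2$. Apply (2) with $a_l=\omega_{1l}/\sqrt{\omega_{11}}$. We may then assume that $u=\omega-1$ vanishes on its first row and column, and that $u_{jk}\ne0$. Primes below denote lower right blocks of size $p-1$.

Parametrize $\mathcal Z_r$ near $b=0$, $Z'=X\oplus(-Y)$, where $X,Y\succ0$, by

$$Z=\begin{pmatrix}b^\top Z'^{-1}b&b^\top\\b&Z'\end{pmatrix}.$$

The matrix $M=\Psi_\omega(Z)=Z-u\circ Z_-$ has the same first row as $Z$, and $N=\Psi_{\omega'}(Z')+O(|b|)$. By the implicit function theorem, the surface has the form required in Lemma A.1(i), with

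$$K=\Psi_{\omega'}^{-1},\qquad K(N)=N+u'\circ K(N)_- .$$

Let $\omega^{12}$ and $\omega^{22}$ be the blocks of $\omega'$ in the positions of $H$ and $N_2$. Use the linear coordinates $N_1=X$ and $N_2=-\omega^{22}\circ Y$. At $H=0$ we have $K_+=X\oplus0$ and $K_-=0\oplus Y$. Conjugation by $I\oplus(-I)$ commutes with $\Psi_{\omega'}$, so the diagonal blocks of $K_\pm$ are even in $H$.

Let $P$ and $Q$ be the terms linear in $H$ in the upper right blocks of $K_+$ and $K_-$. The relations $K_+-\omega'\circ K_-=N$ and $K_+K_-=0$ give

$$P-\omega^{12}\circ Q=H,\qquad XQ+PY=0 .$$

Thus $Q=-\mathcal L^{-1}H$, where $\mathcal L(Q)=XQY^{-1}+\omega^{12}\circ Q$ is self-adjoint. For $\xi=e_j+e_k$, it follows that

$$\xi^\top K(N)\xi=\text{affine}(N)-2u_{jk}\langle\mathcal L^{-1}E,H\rangle+O(\|H\|^2).$$

The matrix $\mathcal L^{-1}E$ solves equation (a). Lemmas A.2 and A.1 give a point of curvature rank at least $p-1+2rs=m_r$. By (1), this settles the covariance problem.

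**Step 2: precision, with $w$ not of rank one.** Where $Z$ has constant inertia, we can locally write $Z_+=LL^\top$ with $L$ analytic and of full column rank. For $U\succ0$ and $\tau>0$, the Woodbury identity gives

$$(U+Z_+/\tau)^{-1}=U^{-1}-U^{-1}L(\tau I+L^\top U^{-1}L)^{-1}L^\top U^{-1}. \tag{7}$$

The right side is jointly analytic in $(Z,\tau)$ near $\tau=0$.

By (4) and (7), $\tau\Psi(Z/\tau)\to\Psi_w(Z)$ locally in $C^2$ on $\mathcal Z_r$ as $\tau\downarrow0$. The limit is an immersion, so the second fundamental forms converge. By Step 1, $\tau\Gamma_r$ has a point of curvature rank at least $m_r$ for small $\tau$. Hence so does $\Gamma_r$.

**Step 3: precision, with $w=aa^\top$ nonconstant.** By (2) and (4), $\Gamma_r$ is an affine image of

$$\{Z-(U+Z_+)^{-1}:Z\in\mathcal Z_r\},\qquad U=\epsilon\operatorname{diag}(a)^{-1}.$$

Put a least frequent diagonal value of $U$ first, and write $U=\eta\oplus U'$. Since $p\ge3$, at least two diagonal entries of $G=I-U'/\eta$ are nonzero. Call their indices $j,k$, and place them first in the blocks $N_1,N_2$.

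Parametrize $Z=(y,I)^\top Z'(y,I)$, with $y\in\mathbb R^{p-1}$ small. Since $Z_+$ annihilates $\ker Z$, it equals $(y,I)^\top P(y,I)$ with $P=Z'_++O(|y|)$. Set

$$\Theta=(U'+Z'_+)^{-1},\qquad B_1=(I-\Theta U')/\eta,\qquad B_2=(U'-U'\Theta U')/\eta^2 .$$

Block inversion shows that $M=Z-(U+Z_+)^{-1}$ has coordinates

$$
\begin{aligned}
t&=-\eta^{-1}+y^\top(Z'+B_2)y+O(|y|^3),\\
b&=(Z'+B_1)y+O(|y|^2),\\
N&=Z'-\Theta+O(|y|).
\end{aligned}
$$

Take $Z'=\bar Z/\tau$, with $\bar Z$ near $X\oplus(-Y)$ and $\tau>0$ small. By (7), the matrices $\Theta,B_1,B_2$ are analytic in $(\bar Z,\tau)$ near $\tau=0$. Hence $(y,Z')\mapsto(b,N)$ is a local diffeomorphism at $y=0$. Lemma A.1(i) applies with

$$K=(Z'+B_1)(Z'+B_2)^{-1}(Z'+B_1)^\top,\qquad N=Z'-\Theta .$$

Expanding this product gives

$$K-N=\frac2\eta I-\frac{U'}{\eta^2}+G\Theta G+\tau(B_1-B_2)(\bar Z+\tau B_2)^{-1}(B_1-B_2)^\top .$$

This is analytic in $(\bar N,\tau)$, where $\bar N=\tau N=\bar Z-\tau\Theta$. At $\tau=0$ it equals a constant plus $G\Theta_0(\bar N)G$. Here $\Theta_0$ is the value of (7) at $\tau=0$, with $U'$ in place of $U$. It depends only on the positive eigenspace of $\bar N$.

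For $\bar N=\begin{pmatrix}X&H\\H^\top&-Y\end{pmatrix}$, that eigenspace is, to first order in $H$, the range of $(I,Q)^\top$, where $XQ+QY=H$. Write $U'=U_1\oplus U_2$. Substitution in (7) gives

$$\Theta_0=\begin{pmatrix}0&-QU_2^{-1}\\-U_2^{-1}Q^\top&U_2^{-1}\end{pmatrix}+O(\|H\|^2).$$

For $\xi=e_j+e_k$, we obtain

$$\xi^\top G\Theta_0G\xi=\text{constant}-2G_{jj}G_{kk}U_{kk}^{-1}\langle A,H\rangle+O(\|H\|^2),$$

where $A$ solves equation (b). By Lemmas A.2 and A.1(ii), this function has Hessian rank $2rs$ at some point. The Hessian of $\xi^\top K\xi$ therefore has rank at least $2rs$ for small $\tau$. Lemma A.1(i) completes the proof. ∎

### A.3 Proof of Theorem 4.2

Call a space $\mathcal H$ of real polynomials *stable* if it is spanned by homogeneous polynomials and is closed under differentiation. By Taylor's formula, it is then closed under translation. Let $\mathcal H_{\le L}$ be its subspace of degree at most $L$.

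**Lemma A.3.** *Every real-valued network of order $\ell$ and width $d$ on $\mathbb R^n$ is a locally uniform limit of elements of a stable space $\mathcal H$ with*

$$\dim\mathcal H_{\le L}\le C_{n,\ell}\,d\,L^{2\ell-1}\qquad(L\ge1).$$

*Proof.* Let $T\in\mathbb S^\ell$, and let $z$ be uniform on the unit sphere of $\mathbb C^\ell$. The complex Gaussian integral in polar coordinates gives, for small $t$,

$$\det(I-tT)^{-1}=\sum_{j\ge0}\binom{j+\ell-1}{\ell-1}t^j\,\mathbb E(z^*Tz)^j .$$

Write $\operatorname{adj}(I-tT)=\sum_{i<\ell}t^iB_i(T)$, where $B_i$ is homogeneous of degree $i$. The product of the two series is $\sum_jt^jT^j$. Comparing coefficients shows that, for every univariate polynomial $f$,

$$f(T)=\frac1{(\ell-1)!}\sum_{i=0}^{\ell-1}B_i(T)\ \mathbb E\Big[\big(x^{\ell-1-i}f\big)^{(\ell-1)}(z^*Tz)\Big]. \tag{8}$$

So all entries of $f(T)$ lie in the stable space

$$\mathcal G=\operatorname{span}\{Q(T)(z^*Tz)^j:\ \deg Q<\ell,\ z\in\mathbb C^\ell,\ j\ge0\}.$$

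For fixed $j$, expansion in the monomials of $z$ and $\bar z$ shows that the polynomials $(z^*Tz)^j$ span at most $\binom{j+\ell-1}{\ell-1}^2$ dimensions. Hence $\dim\mathcal G_{\le L}\le C_\ell L^{2\ell-1}$.

Let $\mathcal H$ be the sum of the affine functions and the pullbacks of $\mathcal G$ under the linear parts of $\mathcal A_1,\dots,\mathcal A_d$. This space is stable and satisfies the dimension bound. Since $\mathcal G$ is translation invariant, $\mathcal H$ contains the network whenever the $\sigma_j$ are polynomials. The Weierstrass theorem handles continuous $\sigma_j$. ∎

**Lemma A.4.** *Let $B\subset\mathbb R^n$ be the closed ball of radius $\rho\le1$ about zero, and let $\mathcal H$ be stable. There is an even measurable function $q:\mathbb R^n\to[0,1]$ with the following properties.*

*(i) For real $\psi\in C_c^\infty$, the function $\psi'$ defined by $\widehat{\psi'}=q\widehat\psi$ is supported in $\operatorname{supp}\psi+2B$ and is orthogonal to $\mathcal H$.*

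*(ii) For all integers $\Lambda\ge1$,*

$$\int_{|\xi|\le\Lambda}(1-q)\,d\xi\le C_{n,\rho}\big(1+\dim\mathcal H_{\le6\Lambda}\big).$$

*Proof.* Let $(u_i)$ be a real orthonormal basis of the orthogonal complement of $\mathcal H$ in $L^2(B)$, extended by zero outside $B$. Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal H$, and put $e_\xi(x)=e^{i\xi\cdot x}$. Define

$$q(\xi)=\frac1{|B|}\sum_i|\widehat{u_i}(\xi)|^2=1-\frac{\|\Pi e_\xi\|^2_{L^2(B)}}{|B|}.$$

(i) By dominated convergence, $\psi'=|B|^{-1}\sum_i\psi*u_i*u_i(-\cdot)$ in $L^2$. Each term has the stated support. Each is orthogonal to $\mathcal H$, because $u_i$ is orthogonal to all translates of elements of $\mathcal H$. Both properties pass to the limit.

(ii) Let $G_k$ be the monic orthogonal polynomial of degree $k$ for the weight $(\rho^2-t^2)^{(n-1)/2}$ on $[-\rho,\rho]$. Let $a$ be a unit vector. The integral of a polynomial of degree less than $k$ over $B\cap\{a\cdot x=t\}$ is this weight times a polynomial in $t$ of degree less than $k$. So $G_k(a\cdot x)$ is orthogonal on $B$ to all polynomials of lower degree.

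Since $G_k$ has the parity of $k$, we can write

$$G_k(a\cdot x)=\pi_k(a\cdot x)^k,\qquad \pi_k=I+\sum_{j\ge1}c_{kj}\Delta^j,$$

with coefficients independent of $a$. Powers of linear forms span the homogeneous polynomials of degree $k$. Hence $\pi_k$ sends every such polynomial to one that is orthogonal to all lower degrees.

The operator $\pi_k$ preserves $\mathcal H$ and does not change leading terms. Thus $\mathcal H$ is the orthogonal sum of $\mathcal H_{\le L}$ and a space orthogonal to all polynomials of degree at most $L$.

Take $L=6\Lambda$. By Plancherel's theorem, the first summand contributes $(2\pi)^n\dim\mathcal H_{\le L}$ to $\int_{\mathbb R^n}\|\Pi e_\xi\|^2d\xi$. For $|\xi|\le\Lambda$, the Taylor polynomial of degree $L$ approximates $e_\xi$ on $B$ within $\Lambda^{L+1}/(L+1)!\le2^{-\Lambda}$. So the second summand contributes at most $C\Lambda^n4^{-\Lambda}\le C$ on $\{|\xi|\le\Lambda\}$. ∎

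*Proof of Theorem 4.2.* Choose affine coordinates $(y,z,t)$ centered at $x_0$, with $y\in\mathbb R^m$, in which $\Gamma$ is a graph $t=\phi(y,z)$ and $\nabla_y^2\phi(0)$ is invertible. After changing the sign of $g$ if necessary, on a small box in $\Omega$ we have

$$g=g_0+(t-\phi)_+\,g_1,\qquad g_1\ge c,\qquad|\nabla_y\phi(y,z)-\nabla_y\phi(y',z)|\ge c|y-y'|,$$

with $g_0,g_1$ smooth.

Fix a small $z$ and work on that slice, which has dimension $n=m+1$. The network restricts to one of the same order and width. All constants below are uniform in $z$, which we suppress.

**Step 1: a test function.** Let $J=m+1$. Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta^{(J-2)}(0)=1$, and a nonzero smooth $\chi\ge0$ supported in $|y|\le\rho$. For $0<h\le\rho$, put

$$\psi(y,t)=\chi(y)\,\zeta^{(J)}\Big(\frac{t-\phi(y)}h\Big).$$

Fix $\rho$ so small that $\operatorname{supp}\psi+2B$ stays in a fixed compact subset of the open box. The function $\zeta^{(J)}$ annihilates affine functions, and $\int x_+\zeta^{(J)}(x)\,dx=1$. With $1/\nu+1/\nu'=1$, it follows for small $h$ that

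$$\langle\psi,g\rangle=h^2\!\int\chi(y)g_1(y,\phi(y))\,dy+O(h^3)\ge ch^2,\qquad\|\psi\|_{\nu'}\le Ch^{1/\nu'}. \tag{9}$$

**Step 2: Fourier decay.** For $\xi=(\xi',\tau)$, we have

$$\widehat\psi(\xi)=h\,\widehat{\zeta^{(J)}}(h\tau)\,\mathcal I(\xi),\qquad \mathcal I(\xi)=\int\chi(y)e^{-i(\xi'\cdot y+\tau\phi(y))}dy .$$

Write $|\mathcal I|^2$ as a double integral over $y$ and $y+u$. The phase $\phi(y+u)-\phi(y)$ has $y$-gradient of size at least $c|u|$, and each of its $y$-derivatives is $O(|u|)$. Integration by parts in $y$ gives

$$|\mathcal I(\xi)|^2\le C\int(1+|\tau||u|)^{-m-1}du\le C|\tau|^{-m}.$$

When $|\xi'|\ge C'|\tau|$ for a large constant $C'$, integration by parts in $\mathcal I$ itself gives decay faster than any power of $\langle\xi\rangle=1+|\xi|$. Also, $|\widehat{\zeta^{(J)}}(x)|\le C\min\{|x|,|x|^{-1}\}^J$. Treating the two regions separately, we obtain

$$|\widehat\psi(\xi)|\le Ch\,\langle\xi\rangle^{-m/2}\min\big\{h\langle\xi\rangle,(h\langle\xi\rangle)^{-1}\big\}^{J}. \tag{10}$$

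**Step 3: annihilating the network.** Take $\mathcal H$ from Lemma A.3, and take $q$ and $\psi'$ from Lemma A.4. Then

$$\langle\psi',\mathcal N\rangle=0,\qquad\int_{|\xi|\le\Lambda}(1-q)\,d\xi\le Cd\Lambda^{2\ell-1}.$$

Put $\kappa=m+1-2\ell\ge1$. Use $(1-q)^2\le1-q$ and sum (10) over dyadic shells. For $i\in\{0,1\}$, this gives the Sobolev bounds

$$\|\psi-\psi'\|_{H^{-i}}^2\le Cdh^2\sum_{\Lambda=1,2,4,\dots}\Lambda^{-\kappa-2i}\min\{h\Lambda,(h\Lambda)^{-1}\}^{2J}\le Cd\,h^{\kappa+2+2i}.$$

The last inequality holds because $2J>\kappa+2$.

Choose $h=(\beta/d)^{1/\kappa}$, where $\beta>0$ is a small constant. Then

$$\|\psi-\psi'\|_2\le C\sqrt\beta\,h,\qquad\|\psi-\psi'\|_{H^{-1}}\le C\sqrt\beta\,h^2 .$$

Multiply $g$ by a fixed smooth cutoff that is supported in the box and equals one on the supports of $\psi$ and $\psi'$. The product is Lipschitz with compact support, so it has bounded $H^1$ norm. Hence $|\langle\psi-\psi',g\rangle|\le C\sqrt\beta h^2$. For small $\beta$, (9) gives

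$$\langle\psi',g-\mathcal N\rangle=\langle\psi',g\rangle\ge ch^2 .$$

The supports are bounded and $\nu'\le2$, so

$$\|\psi'\|_{\nu'}\le\|\psi\|_{\nu'}+C\|\psi-\psi'\|_2\le Ch^{1/\nu'}.$$

By Hölder's inequality, the $L^\nu$ error on the slice is at least $ch^{1+1/\nu}$. This holds for every small $z$. Integrating over $z$, or taking the supremum when $\nu=\infty$, proves the theorem. ∎

### A.4 Proof of Theorem 4.3

By Theorem 4.1, $\Omega\cap\Gamma_r$ contains a point of curvature rank at least $m_r$. By Proposition 4.1, some function $v_0^\top\mathcal Pv_0$ has a kink there. Apply Theorem 4.2 to this function and to the network $v_0^\top\mathcal Nv_0$, and use

$$|v_0^\top(\mathcal P-\mathcal N)v_0|\le\|\mathcal P-\mathcal N\|_F .$$

If $M_*\in\Omega$, then $\Omega$ meets every $\Gamma_r$. The choice $r=\lfloor(p-1)/2\rfloor$ gives $m_r+1=\lceil p^2/2\rceil$. ∎

### A.5 Proof of Theorem 4.4

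The lower bound in (ii) is Theorem 4.3 with $\ell=1$ and $\nu=\infty$. The same argument with curvature rank $p-1$ gives the lower bound in (i).

For the upper bound in (ii), we use the following consequence of [5, Propositions 1 and 6]. A Lipschitz function on a Euclidean ball in $\mathbb R^n$ can be approximated uniformly by $d$ ReLU neurons with error $O(d^{-1/n}\log d)$. Apply it to each entry of $\mathcal P$, with $n=(p^2+p)/2$.

It remains to prove the upper bound in (i). By (3) and (5), after rescaling, it suffices to approximate $f_0(T)$ on $\|T\|_2\le1$, where $f_0:\mathbb R\to\mathbb R$ is Lipschitz. Jackson's theorem gives a polynomial $f$ of degree at most $k$ with $|f-f_0|\le C/k$ on $[-3,3]$.

Put $g_i=(x^{p-1-i}f)^{(p-1-i)}$, which has degree at most $k$. Bernstein's inequality gives $|g_i''|\le Ck^{p+1-i}$ on $[-2,2]$. By (8),

$$f(T)=\frac1{(p-1)!}\sum_{i<p}B_i(T)\,\mathbb E\,g_i^{(i)}(z^*Tz).$$

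We make three exact substitutions in this formula.

1. On the unit sphere, the integrands are forms of bidegree $(k,k)$ in $(z,\bar z)$. These span $O(k^{2p-2})$ dimensions. By Carathéodory's theorem, the expectation equals a convex combination of $O(k^{2p-2})$ point evaluations, with nodes and weights independent of $T$.

2. Each entry of $B_i(T)$ is a fixed finite combination of powers $\lambda(T)^i$, where $\lambda$ is linear and $|\lambda(T)|\le1$ on the ball.

3. We have $\lambda^ig_i^{(i)}(x)=\partial_\theta^i\,g_i(x+\theta\lambda)\big|_{\theta=0}$. On polynomials of degree at most $k$ with the uniform norm on $[-1,1]$, the functional $\partial_\theta^i|_{\theta=0}$ has norm at most $Ck^i$, by Bernstein's inequality. By duality and Carathéodory's theorem, it is a combination of at most $k+2$ evaluations in $[-1,1]$ whose absolute coefficients sum to at most $Ck^i$.

Each entry of $f(T)$ is now a sum of $O(k^{2p-1})$ univariate functions of linear forms with values in $[-2,2]$. The uniform norms of their second derivatives sum to at most $Ck^{p+1}$.

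Replace each univariate function by its piecewise linear interpolant on $\lceil k^{p/2+1}\rceil$ equal intervals. The total additional error is $O(1/k)$. The result is a ReLU network of width $O(k^{2p-1}k^{p/2+1})=O(k^{5p/2})$. Hence $\mathcal E_d\le Cd^{-2/(5p)}$. ∎
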